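\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mM}{\mathcal M}
\newcommand{\mC}{\mathcal C}
\newcommand{\mR}{\mathcal R}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}

\title{Bandit Feedback in Online Control Costs\\ the Square Root of the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the regret of controlling a linear system with an unknown convex cost depends on the dimension $d_x$ of the state and the dimension $d_u\le d_x$ of the control. Under bandit feedback, Plevrakis and Hazan obtained regret $n^{36}\sqrt T$, where $n=d_x+d_u$. We first prove a lower bound of order $d_u\sqrt{d_xT/\log T}$. It holds for a known system and a fixed cost whose values are observed without noise. Second, we show that a gradient method matches this bound up to logarithmic factors, on unknown systems, when the cost depends only on the state. Third, we obtain regret $\tO(d_u^{3/2}\sqrt{d_xT})$ for general convex costs. The optimal exponent of $d_x$ is therefore exactly $1/2$, and the exponent $36$ can be lowered to $2$ but not below $3/2$.
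\end{abstract}

\section{Introduction}

We ask how much a controller must pay to learn its cost function from the costs it incurs. The state $x_t\in\R^{d_x}$ follows the linear dynamics
\[
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,
\]
with independent disturbances $w_t\sim N(0,I)$. At step $t$ the learner sees $x_t$, chooses $u_t\in\R^{d_u}$, and is told the number $c(x_t,u_t)$. The function $c$ is fixed and convex, and the learner knows none of $c,A_*,B_*$. The benchmark is a class $\mM$ of disturbance-feedback controllers (DFCs), which play $u_t=\sum_{i=1}^HM^{[i-1]}w_{t-i}$. If $J(M)$ is the long-run average cost of $M$, the regret is
\[
R_T=\sum_{t=1}^Tc(x_t,u_t)-T\min_{M\in\mM}J(M).
\]

Plevrakis and Hazan \cite{PH} proved a bound of order $n^{36}\sqrt T$ for this problem, and $n^3\sqrt T$ when the cost is known. For known costs, they asked whether the matrix structure of a policy can be used to reduce the dependence on the dimension. We take up this question for bandit feedback, where their bound leaves the most room.

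\subsubsection*{Beyond the reduction to convex bandits}
The bandit algorithm of \cite{PH} passes the function $J$, which has $D=d_xd_uH$ variables, to a general-purpose convex bandit algorithm. Such algorithms have improved greatly. However, at long horizons no guarantee that covers all convex functions can be below $D^{4/3}\sqrt T$ \cite{RH}. This is at least $n^{8/3}\sqrt T$ when $d_u$ is comparable to $d_x$.

The reduction ignores the fact that a single cost value depends on the policy only through the last few controls. These are $\tO(d_u)$ linear measurements of the policy, and the observed states reveal which measurements they were. There are two obstacles to using this fact. The measurements are revealed only after the policy has been chosen. Also, we want a fresh random policy for each observation, and each change of policy has a transient cost.

\subsubsection*{The challenge of exact feedback}
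Lower bounds for stochastic bandits rely on observation noise. Our model has none: the learner sees both the point $(x_t,u_t)$ and the exact value of $c$ there. We construct one convex function whose values along the trajectory are nearly indistinguishable from independent noisy measurements, and we hide a policy behind it.

\subsection{Statement of results}
Throughout, $d_u\le d_x\le T^{1/4}$. The notation $\tO$ hides polynomials in $\log T$ and in the constants that describe the system and the policy class.

\begin{theorem}[informal]\label{inf:lower}
If $d_x$ is at least a constant times $\log T$, every learner suffers $R_T=\Omega\big(d_u\sqrt{d_xT/\log T}\big)$ with constant probability on some instance. This holds even if the system is known and the cost depends only on the state.
\end{theorem}

\begin{theorem}[informal]\label{inf:state}
If the cost depends only on the state, Algorithm \ref{alg:state} has $R_T\le\tO\big(d_u\sqrt{d_xT}\big)$ with high probability.
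\end{theorem}

\begin{theorem}[informal]\label{inf:general}
For general convex costs, Algorithm \ref{alg:general} has $R_T\le\tO\big(d_u^{3/2}\sqrt{d_xT}\big)$ with high probability.
\end{theorem}

The first two theorems determine the minimax regret for state costs, up to logarithms. For general costs, the exponents of $d_x$ and $T$ are optimal and a gap of $\sqrt{d_u}$ remains. Both algorithms start by applying $d_u$ large impulses. The model of \cite{PH} allows this, and the lower bound also allows controls of any size.

\subsection{Prior Work}
\paragraph{Convex costs:} The closest work is \cite{PH}. Cassel, Cohen and Koren \cite{CCK1,CCK2} obtain $\sqrt T$ regret for changing costs when each cost function is revealed in full. The bandit results of \cite{CK,GHH} allow changing costs, and either assume curvature or lose in the power of $T$.

\paragraph{LQR:} The expression $d_u\sqrt{d_xT}$ is also the minimax regret of the linear quadratic regulator with unknown dynamics \cite{SF}. There the cost is known, and its gradient at a typical state has norm of order $\sqrt{d_x}$. That result therefore does not give Theorem \ref{inf:lower}, whose cost is $1$-Lipschitz.

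\paragraph{Convex bandits:} Regret $\tO(D^{3/2}\sqrt T)$ in dimension $D$ is obtained in \cite{LG,FHLM,BJLR}; see \cite{ND} for an account of slightly smaller exponents on the ball. Our quadratic surrogate, and the induction that keeps the optimum within its range of validity, follow \cite{BEL,LG,FHLM}. We borrow the log-determinant regularizer on moment matrices from \cite{ZL}, and the use of the previous cost as a baseline from \cite{ZZJZ}. The hypercube argument in the lower bound is Assouad's method, used for quadratic bandits in \cite{Sha}.

\paragraph{Exploration in action space:} Its advantage over exploration in parameter space is studied in \cite{VSB}. The closest precedent for our rate is \cite{SNNJ}, which obtains $\tT(\sqrt{DT})$ at long horizons when changing losses depend on $D$ parameters through one scalar. That problem has no dynamics.

\paragraph{Other tools:} Subtracting the estimated effect of the controls from the state comes from \cite{SSH}. Lemma \ref{lem:noise} rests on the classical Gumbel-max identity. Lemma \ref{lem:tail} uses hypercontractivity to show that a random subspace meets a small set, an idea found in \cite{KR}.

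\subsection{Paper Organization}
Section \ref{sec:notation} fixes the setting, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:state} matches it for state costs and serves as a warmup for the general case in Section \ref{sec:general}. Two technical proofs are in the appendices.

\section{Notation, assumptions and policy class}\label{sec:notation}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms. A policy $M=(M^{[0]},\dots,M^{[H-1]})$ is also viewed as a vector in $\R^D$, with Euclidean norm $\|M\|_F$.

The first two assumptions are those of \cite{PH}.
\begin{assumption}
$A_*=QLQ^{-1}$ with $\|L\|\le1-\gamma$ and $\|Q\|,\|Q^{-1}\|\le\kappa$, and $\|B_*\|\le\beta$. The constants $\kappa,\beta\ge1$ and $\gamma\in(0,1]$ are known.
\end{assumption}
\begin{assumption}
The cost $c$ is convex and $1$-Lipschitz on $\R^{d_x+d_u}$.
\end{assumption}
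\begin{assumption}
$d_u\le d_x\le T^{1/4}$.
\end{assumption}
For known $G,H\ge1$, the policy class is $\mM=\{M:\sum_i\|M^{[i]}\|\le G\}$. Its members satisfy $\|M\|_F\le r:=G\sqrt{d_u}$.

\paragraph{Conventions for the upper bounds.} The symbols $\lesssim$ and $\tO$ hide polynomials in $\kappa,\beta,\gamma^{-1},G,H,\log T$. A parameter set to $\tT(\cdot)$ includes a sufficiently large factor of this kind. We may assume that $T$ exceeds any fixed such factor, since otherwise playing zero satisfies our bounds. We also normalize $c(0,0)=0$, as the algorithms use only differences of costs.

Let $\Pi=T\kappa\beta GH/\gamma$ and $\ell=C\log\Pi$, for a large constant $C$. A quantity is \emph{negligible} if it is at most $\Pi^{O(1)}e^{-\Omega(\ell)}$. ``With high probability'' (w.h.p.) means outside an event of negligible probability. Suppose a variable with second moment $\Pi^{O(1)}$ is set to zero on such an event. By the Cauchy--Schwarz and Markov inequalities, its mean changes negligibly, and w.h.p.\ so does any given conditional mean. We may therefore take expectations of high-probability bounds, and apply Azuma's inequality to increments that are bounded only w.h.p.

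\paragraph{Surrogate state and cost.} Put $\tau=\lceil\ell/\gamma\rceil$, $h=2\tau+H+1$ and $B_i=A_*^iB_*$. For $X\in\R^D$ define
\[
u_t(X,w)=\sum_{i=1}^HX^{[i-1]}w_{t-i},\quad
\Psi_tX=\sum_{i<\tau}B_iu_{t-1-i}(X,w),\quad
x_t(X,w)=\sum_{i<\tau}A_*^iw_{t-1-i}+\Psi_tX .
\]
The linear map $\Psi_t$ does not involve $w_{t-1}$. The pair $z_t(X,w)=(x_t(X,w),u_t(X,w))$ depends only on the last $\tau+H$ disturbances. As in \cite{PH}, we work with the convex function $\mC(X)=\E\,c(z_t(X,w))$, where $w$ is i.i.d.\ standard normal. Since $\|A_*^\tau\|\le\kappa^2e^{-\ell}$, it differs negligibly from $J$ on $\mM$. Let $M_*$ minimize $\mC$ over $\mM$.

If $\xi$ is a centered Gaussian vector whose covariance has norm $\tO(1)$, and $L$ is a matrix independent of $\xi$, then
\begin{equation}\label{eq:gauss}
\|L\xi\|\lesssim\|L\|_F\quad\text{in mean and w.h.p.}
\end{equation}
For $X\in2\mM$, the map $w\mapsto z_t(X,w)$ is $\tO(1)$-Lipschitz. So \eqref{eq:gauss} and Gaussian concentration give, for $X,X'\in2\mM$,
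\begin{equation}\label{eq:lip}
|\mC(X)-\mC(X')|\lesssim\|X-X'\|_F,\qquad |c(z_t(X,w))-\mC(X)|\lesssim1\ \text{ w.h.p.}
\end{equation}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ such that the following holds whenever $d_x\ge C_0\log T$. There is a system with $\|A_*\|=1/2$ and $\|B_*\|=1$ such that, for every randomized learner, some convex $1$-Lipschitz cost $c(x)$ gives
\[
\Pr\Big[R_T\ge c_0\,d_u\sqrt{d_xT/\log T}\Big]\ge\frac13 .
\]
\end{theorem}

\subsection{The construction}
The notation introduced in this section is local to it. Let $m=\lfloor d_x/4\rfloor$, $d=\min(d_u,m)$ and $p=\lceil C_1\log T\rceil$, where $C_1$ is fixed in Lemma \ref{lem:noise}. For large $C_0$ we have $p\le m$ and $d\ge d_u/5$. The state contains four blocks $(s,y,b,a)\in\R^p\times\R^m\times\R^m\times\R^d$, with
\[
s_{t+1}=w_t^s,\qquad y_{t+1}=w_t^y,\qquad b_{t+1}=\tfrac12y_t+w_t^b,\qquad a_{t+1}=u_t+w_t^a .
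\]
Here $u_t$ stands for the first $d$ control coordinates. The other control coordinates have no effect, and the other state coordinates are pure noise.

The hidden policy is a matrix $M$ drawn uniformly from $\{\pm\epsilon\}^{d\times m}$, with $\epsilon=1/(C_2\sqrt m)$. We choose the universal constant $C_2\ge4$ so that $\Pr[\|M\|\le1]\ge0.99$, by the standard norm bound for random sign matrices \cite[Theorem 4.4.5]{Ver}. Put $F=\|M\|_F^2=d/C_2^2$ and
\[
\sigma=\frac1{2\sqrt p},\qquad \Delta=10^{-4}\sigma\sqrt{m/T},\qquad R=20\sqrt{dm}.
\]
Draw independent standard exponential variables $E_v$, for $v\in\{\pm1\}^p$. The cost is
\[
c(x)=g(s)+\Delta\,\chi\big(q_M(b,a)\big),
\]
where
\[
g(s)=\sigma\max_{v}\big(\langle v,s\rangle-\log E_v\big),\qquad
q_M(b,a)=\|a\|^2+d\|b\|^2-4\langle a,Mb\rangle,
\]
and $\chi(q)$ equals $q$ for $q\le R^2$ and $2R\sqrt q-R^2$ for $q\ge R^2$.

We check that $c$ is admissible. The function $g$ is convex and $\frac12$-Lipschitz. Since $\|M\|\le\sqrt d/4$ always,
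\begin{equation}\label{eq:q}
\tfrac12\big(\|a\|^2+d\|b\|^2\big)\le q_M(b,a)\le\tfrac32\big(\|a\|^2+d\|b\|^2\big).
\end{equation}
Thus $\sqrt{q_M}$ is a norm, and $\chi(q_M)$ is an increasing, convex, $2R$-Lipschitz function of this norm. The second term of $c$ is therefore convex. Its Lipschitz constant is at most $2R\Delta\sqrt{3d/2}\le\frac12$, because $dm\le\sqrt T$.

\subsection{Proof}
Let $\bar u_t$ be the projection of $u_t$ onto the ball of radius $R/2$, and define
\[
\mathcal E=\sum_{t<T}\|\bar u_t-My_t\|^2 .
\]
We show that small regret forces $\mathcal E$ to be small, and then that the feedback is too weak to allow this. Let $\mathcal G$ be the event that
\[
\|y_t\|,\|b_t\|,\|w_t^a\|\le3\sqrt m\ \text{ for all }t\le T,\qquad
\tfrac T2I\preceq\sum_{t<T}y_ty_t^\top\preceq2TI,\qquad
\sum_{t<T}\|w_t^a\|^2\le2dT .
\]
For large $C_0$, standard Gaussian tail bounds give $\Pr[\mathcal G]\ge0.99$.

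\begin{lemma}\label{lem:regret}
Fix $g$, and fix $M$ with $\|M\|\le1$. With probability at least $0.97$, $R_T\ge\frac\Delta2\mathcal E-O(\sqrt T)$.
\end{lemma}
\begin{proof}
As a function of $u$, the quantity $q_M(b_{t+1},u+w_t^a)$ is a constant plus the squared distance to the point $2Mb_{t+1}-w_t^a$. On $\mathcal G$ this point has norm at most $R/2$, so replacing $u_t$ by $\bar u_t$ does not increase $q_M$. After the replacement, $q_M\le R^2$ by \eqref{eq:q}. Write $e_t=\bar u_t-My_t$ and $q_t^*=q_M(b_{t+1},My_t+w_t^a)$. On $\mathcal G$ we obtain
\[
\chi\big(q_M(b_{t+1},a_{t+1})\big)\ge q_M(b_{t+1},\bar u_t+w_t^a)
=q_t^*+\|e_t\|^2+2\langle e_t,\,w_t^a-2Mw_t^b\rangle .
\]
Given the past, the last term is a centered Gaussian with variance at most $20\|e_t\|^2$. If $S$ is the sum of these terms, then $\E\exp(-S/20-\mathcal E/40)\le1$. Hence $S\ge-\mathcal E/2-O(1)$ with probability $0.99$.

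The controller $u_t=My_t=Mw^y_{t-1}$ belongs to $\mM$. Since $\chi(q)\le q$, its average cost is at most $\E g(s_2)+\Delta\E q_2^*$. For $t\ge2$, each of the sequences $g(s_t)$ and $\Delta q_t^*$ is i.i.d. The first has variance $O(1)$ because $g$ is Lipschitz. The second has variance $O(\Delta^2d^2m)=O(1)$. The first two steps change the comparison by $O(\sqrt p+\Delta dm)=O(\sqrt T)$. By Chebyshev's inequality, with probability $0.99$,
\[
\sum_{t\le T}g(s_t)+\Delta\sum_{t<T}q_t^*\ge T\min_{\mM}J-O(\sqrt T).
\]
Combining the three events proves the lemma.
\end{proof}

The next lemma supplies the missing observation noise. Let $Z(s)=\sum_ve^{\langle v,s\rangle}$, which is a known function. A standard Gumbel variable is minus the logarithm of a standard exponential variable.

\begin{lemma}\label{lem:noise}
For a large universal $C_1$, there is a coupling with i.i.d.\ standard Gumbel variables $\xi_1,\dots,\xi_T$, independent of $M$, the disturbances and the learner's randomness, such that with probability at least $0.99$,
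\[
g(s_t)=\sigma\big(\log Z(s_t)+\xi_t\big)\qquad\text{for all }t\le T .
\]
\end{lemma}
\begin{proof}
The learner does not influence $(s_t)$, so we condition on this sequence. Put $\pi_t(v)=e^{\langle v,s_t\rangle}/Z(s_t)$. Then
\[
g(s_t)=\sigma\Big(\log Z(s_t)-\log\min_v\frac{E_v}{\pi_t(v)}\Big).
\]
Assign each $v$ to one index $t$ that maximizes $\pi_t(v)$, and let $V_t$ be the set assigned to $t$. Let $E_v^t=E_v$ for $v\in V_t$, and let all other $E^t_v$ be fresh exponential variables. Set $\xi_t=-\log\min_vE_v^t/\pi_t(v)$. This minimum is exponential with rate $\sum_v\pi_t(v)=1$, and different times use disjoint variables. So the $\xi_t$ are i.i.d.\ Gumbel, whatever $(s_t)$ is.

Each of the two minima is attained at $v$ with probability $\pi_t(v)$, and they coincide if both are attained in $V_t$. The coupling therefore fails with probability at most
\[
2\sum_t\pi_t(V_t^c)\le2\sum_{t\ne t'}\sum_v\sqrt{\pi_t(v)\pi_{t'}(v)} .
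\]
Now average over $(s_t)$. We have $\pi_1(v)=2^{-p}$. For $t\ge2$, $\pi_t(v)$ is a product of $p$ i.i.d.\ nonconstant factors with mean $\frac12$. By strict concavity, $\E\sqrt{\pi_t(v)}=2^{-p/2}\theta^p$ for a universal $\theta<1$. The failure probability is at most $2T^2\theta^p\le0.01$.
\end{proof}

\begin{lemma}\label{lem:assouad}
Over all sources of randomness, $\Pr[\mathcal E\le FT/200]\le0.54$.
\end{lemma}
\begin{proof}
At a price of $0.01$ in probability, replace $g(s_t)$ in the feedback by $\sigma(\log Z(s_t)+\xi_t)$. Stop the experiment, before revealing the cost at time $t$, as soon as
\[
\|b_t\|>3\sqrt m\qquad\text{or}\qquad\sum_{t'\le t}\|b_{t'}\|^2\min(\|a_{t'}\|^2,2R^2)>108\,dmT .
\]
Let $P_M$ be the law of the stopped transcript, and let $M^{ij}$ be $M$ with entry $(i,j)$ negated. We have $\chi'(q)=\min(1,R/\sqrt q)$, so \eqref{eq:q} gives
\[
\big|\chi(q_M(b,a))-\chi(q_{M^{ij}}(b,a))\big|\le8\epsilon\,|a_ib_j|\min\big(1,\sqrt2R/\|a\|\big).
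\]
Multiplied by $\Delta/\sigma$, this bounds the shift of the Gumbel variable between the two hypotheses. Before stopping, the shift is at most $1$. The KL divergence from a Gumbel law to its shift by $\delta\in[-1,1]$ is $e^\delta-1-\delta\le\delta^2$. The transitions do not depend on $M$, so the chain rule yields
\[
\sum_{i,j}\mathrm{KL}(P_M\,\|\,P_{M^{ij}})\le64\epsilon^2(\Delta/\sigma)^2\cdot108\,dmT\le\frac{dm}{5000}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $0.01$. Every estimator of $M$ thus gets an expected fraction of at least $0.495$ of the signs wrong. The probability that it gets at most $1\%$ wrong is then at most $0.505/0.99<0.52$.

Suppose now that $\mathcal G$ holds and $\mathcal E\le FT/200$. Then $\sum_{t<T}\|\bar u_t\|^2\le2\mathcal E+4FT\le dT$. Also,
\[
\min(\|a_{t+1}\|^2,2R^2)\le8\|\bar u_t\|^2+2\|w_t^a\|^2,
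\]
so the experiment is never stopped. Let $\wh M$ minimize $\sum_{t<T}\|\bar u_t-M'y_t\|^2$ over $M'\in\{\pm\epsilon\}^{d\times m}$. The triangle inequality gives $\frac T2\|\wh M-M\|_F^2\le4\mathcal E$. The fraction of wrong signs is $\|\wh M-M\|_F^2/(4F)\le1\%$. Adding the probabilities $0.01$, $0.01$ and $0.52$ finishes the proof.
\end{proof}

We can now prove Theorem \ref{thm:lower}. By Lemmas \ref{lem:regret} and \ref{lem:assouad}, with probability at least $1-0.54-0.03-0.01>\frac13$,
\[
R_T\ge\frac{\Delta FT}{400}-O(\sqrt T)=\Omega\big(d\sqrt{mT/p}\big)-O(\sqrt T).
\]
The first term dominates when $C_0$ is large. By averaging, the same probability bound holds for some fixed $M$ and $(E_v)$. \qed

\section{Warmup: costs that depend only on the state}\label{sec:state}

In this case the most recent disturbance perturbs the argument of the cost in every direction. The learner can therefore estimate gradients without randomizing its policy.

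\subsection{Recovering the disturbances}
Both of our algorithms begin with a \emph{preliminary phase} of $T_0=\tT(\sqrt T)$ steps, with an amplitude $a\ge\sqrt{d_xT}$. The learner applies $ae_k$ at time $k\tau$, for $k=1,\dots,d_u$, and zero at all other times. For $0\le i<\tau$, it lets $\wh B_i$ be the matrix whose $k$th column is $x_{k\tau+1+i}/a$. All later controls are projected onto a ball of radius $\tT(\sqrt{d_u})$, which we call the \emph{cap}. Define
\[
\wh x_t=x_t-\sum_{i<\tau}\wh B_iu_{t-1-i}\quad(t>(d_u+1)\tau),\qquad\qquad
\wh w_t=\wh x_{t+1}-\wh A_t\wh x_t\quad(t\ge T_0).
\]
Here $\wh A_t$ is the least-squares regression of $\wh x_{s+1}$ on $\wh x_s$ over $s<t-\tau$, reset to zero if its norm exceeds $\kappa^2+1$. Let $\wh\Psi_t$ be $\Psi_t$ with $\wh B_i,\wh w$ in place of $B_i,w$. Let $x_t^0$ be the state under zero controls, and put $\epsilon_t=\sqrt{d_ud_x/t}$.

\begin{lemma}\label{lem:recover}
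With high probability:
\begin{enumerate}
\item[(i)] $\|\wh B_i-B_i\|\lesssim\sqrt{d_x}/a$ for all $i<\tau$. On this event, $\|\wh x_t-x_t^0\|\lesssim\sqrt{d_xd_u}/a$ for every sequence of capped controls.
\item[(ii)] $\|\wh A_t-A_*\|\lesssim\sqrt{d_x/t}$ for all $t\ge T_0$.
\item[(iii)] If $t>T_0+h$ and $V\in4\mM$ is a given policy determined by time $t-h$, then $\|u_s(V,\wh w)-u_s(V,w)\|\lesssim\epsilon_t$ for $s\ge t-\tau$, and
\[
\|\wh\Psi_tV-\Psi_tV\|\lesssim\epsilon_t,\quad
|\langle\wh w_{t-1},\wh\Psi_tV\rangle-\langle w_{t-1},\Psi_tV\rangle|\lesssim\sqrt{d_u}\,\epsilon_t,\quad
\|\wh\Psi_t^\top\wh w_{t-1}\|\lesssim\sqrt{d_ud_x}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:recover}. By \eqref{eq:lip} and the Lipschitz assumption, the regret of the preliminary phase is $\tO(d_ua+\sqrt{d_u}\,T_0)=\tO(d_ua)$ w.h.p.

The remaining time is divided into $N=\lfloor(T-T_0)/(3h)\rfloor$ \emph{rounds}, each made of three blocks of $h$ steps. We write $\E_j$ for expectation given the history at the start of round $j$. \emph{Period $j$} consists of the last two blocks of round $j$ and the first block of round $j+1$. The surrogate states in period $j$ depend only on disturbances drawn after the start of round $j$. After the last round the learner keeps its policy. The $O(h)$ steps outside complete periods add $\tO(\sqrt{d_u})$ to the regret, and we ignore them.

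\subsection{Algorithm and proof}

\begin{algorithm}[H]
Run the preliminary phase with $a=\tT(\sqrt{d_xT})$. Let $Y_0$ be the last cost observed.\\
Set $M_0=M_1=0$ and $\alpha=1/\sqrt{d_xT}$.\\
\For{$j=1,\dots,N$}{
Play $u_s(M_{j-1},\wh w)$ in the first block and $u_s(M_j,\wh w)$ in the other two.\\
At the last step $t$ of the round, observe the cost $Y_j$ and set $\wh g_j=(Y_j-Y_{j-1})\,\wh\Psi_t^\top\wh w_{t-1}$.\\
Let $M_{j+1}$ be the Euclidean projection of $M_j-\alpha\wh g_j$ onto $\mM$.
}
\caption{Gradient descent for state costs}\label{alg:state}
\end{algorithm}

\begin{theorem}\label{thm:state}
If $c(x,u)=c(x)$, then w.h.p.\ Algorithm \ref{alg:state} satisfies $R_T\lesssim d_u\sqrt{d_xT}$.
\end{theorem}
\begin{proof}
All bounds below hold w.h.p. By \eqref{eq:gauss} and Lemma \ref{lem:recover}, the cap is never active, and $|Y_j-c(x_t(M_j,w))|\lesssim\epsilon_t$. If $\|M_j-M_{j-1}\|_F\le1$, then \eqref{eq:lip} gives $|Y_j-Y_{j-1}|\lesssim1$. It follows that $\|\wh g_j\|\lesssim\sqrt{d_ud_x}$ and $\|M_{j+1}-M_j\|_F\lesssim\sqrt{d_u/T}$, which is again at most $1$. By induction these bounds hold for all $j$. The usual analysis of projected gradient descent gives
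\[
\sum_j\langle\wh g_j,M_j-M_*\rangle\le\frac{r^2}{2\alpha}+\frac\alpha2\sum_j\|\wh g_j\|^2\lesssim d_u\sqrt{d_xT}.
\]

Let $g_j=\big(c(x_t(M_j,w))-Y_{j-1}\big)\Psi_t^\top w_{t-1}$. Gaussian integration by parts in $w_{t-1}$ shows that $\E_jg_j=\nabla\mC(M_j)$. Put $V=M_j-M_*$. Two applications of \eqref{eq:gauss} give $|\langle w_{t-1},\Psi_tV\rangle|\lesssim\sqrt{d_u}$. With Lemma \ref{lem:recover}, this yields
\[
|\langle g_j,V\rangle|\lesssim\sqrt{d_u},\qquad|\langle\wh g_j-g_j,V\rangle|\lesssim\sqrt{d_u}\,\epsilon_t .
\]
Since $\sum_t\epsilon_t\le2\sqrt{d_ud_xT}$, Azuma's inequality and convexity give $\sum_j(\mC(M_j)-\mC(M_*))\lesssim d_u\sqrt{d_xT}$.

Finally, at each step $s$ of period $j$, the state is within $\tO(\epsilon_s+\|M_j-M_{j-1}\|_F)$ of $x_s(M_j,w)$. Moreover, $\E_jc(x_s(M_j,w))=\mC(M_j)$. Apply Azuma's inequality separately to even and odd periods, using \eqref{eq:lip}. The total cost of the periods is at most $3h\sum_j\mC(M_j)+\tO(\sqrt{d_ud_xT})$.
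\end{proof}

\section{General case}\label{sec:general}

When the cost depends on the control, the disturbances no longer explore all of its arguments. The learner now draws a random policy in each round.

\subsection{Algorithm and main result}
\paragraph{Contexts.} Let $t$ be the last step of round $j$. The \emph{context} of the round is $\eta_j=(\wh w_{t-1},\dots,\wh w_{t-\tau-H})$. For any such window $\eta$, let $\Phi(\eta)$ be the matrix of the map $X\mapsto(u_{t-\tau}(X,\eta),\dots,u_t(X,\eta))$. It is linear in $\eta$ and has only $d=(\tau+1)d_u$ rows.

\paragraph{Distributions over policies.} We identify a mean $\mu\in\R^D$ and a covariance $S$ with the moment matrix $\Xi=\big(\begin{smallmatrix}1&\mu^\top\\ \mu&S+\mu\mu^\top\end{smallmatrix}\big)$. For a quadratic function $q$, its mean $q(\Xi)$ under $N(\mu,S)$ is linear in $\Xi$. The algorithm works in the set
\[
\mathcal D=\big\{\Xi:\ \mu\in\mM,\ \ S\succeq e^{-\ell}I,\ \ \|\mu\|_F^2+\tr S\le2r^2\big\}.
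\]
Let $k=\lceil2\ell^2\rceil$, and let $\eta^1,\dots,\eta^k$ be independent standard Gaussian windows. Let $\mathcal V$ be the span of all rows of $\Phi(\eta^1),\dots,\Phi(\eta^k)$, and let the columns of $U$ be an orthonormal basis of $\mathcal V$. The regularizer is
\[
\mR(\Xi)=-\frac1{d_x}\log\det S-\E\log\det(U^\top SU).
\]
The first term will make the iterates move slowly. The second will keep the optimal policy close in the directions that a context measures. The map $\Xi\mapsto S$ is concave in the semidefinite order, so both $\mathcal D$ and $\mR$ are convex. Put $\nu=D/d_x+kd$, and note that $\nu\lesssim d_u$.

\paragraph{Switching.} To \emph{switch} from $X$ to $X'$ at time $t$, the learner computes $\wh b=\wh\Psi_t(X-X')$. From then on it plays $u_s(X',\wh w')$, where $\wh w'$ is $\wh w$ with $\wh b$ added to the entry $\wh w_{t-1}$. In words, the new policy treats the mismatch in the state as part of the last disturbance. We set $\wh\varrho=\exp(-\langle\wh w_{t-1},\wh b\rangle-\|\wh b\|^2/2)$.

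\begin{algorithm}[H]
Set $\Lambda=5\nu\ell$. Choose $K=\tT(d_u)$ with $K\ge1536\,\ell^2\Lambda$, and then $\bar q=\tT(d_u)$.\\
Set $\alpha=\sqrt{\nu\ell/(4d_x\bar q^{\,2}N)}$ and $X_0=0$.\\
Run the preliminary phase with $a=\tT(\sqrt{d_ud_xT})$. Let $Y_0$ be the last cost observed.\\
\For{$j=1,\dots,N$}{
Let $\Xi_j=(\mu_j,S_j)$ minimize $F_j(\Xi)=\alpha\sum_{i<j}\wh q_i(\Xi)+\mR(\Xi)$ over $\mathcal D$.\\
Draw $Z_j\sim N(0,I_D)$ and set $X_j=\mu_j+K^{-1/2}S_j^{1/2}Z_j$.\\
Keep playing $X_{j-1}$ during the first block.\\
At the start of the second block, switch to $X_j$ with probability $\min(1,\wh\varrho/2)$.\\
If no switch occurred, switch to $X_j$ at the start of the third block.\\
Observe the last cost $Y_j$ of the round and the context $\eta_j$.\\
Let $P_j$ be the orthogonal projection onto the range of $S_j^{1/2}\Phi(\eta_j)^\top$, and let $\zeta_j=P_jZ_j$.\\
With $v=S_j^{-1/2}(M-\mu_j)$, define
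$\wh q_j(M)=(Y_j-Y_{j-1})\big[\sqrt K\langle\zeta_j,v\rangle+2v^\top(\zeta_j\zeta_j^\top-P_j)v\big]$.
}
\caption{Bandit control with general convex costs}\label{alg:general}
\end{algorithm}

\begin{theorem}\label{thm:general}
With high probability, Algorithm \ref{alg:general} satisfies $R_T\lesssim d_u^{3/2}\sqrt{d_xT}$.
\end{theorem}

\subsection{Proof: the key steps}

\subsubsection*{Making the contexts independent of the policy}
The estimates $\wh w_t$ depend slightly on the controls. A change of measure removes this dependence.

\begin{fact}\label{fact:girsanov}
Suppose each $\delta_s$ is determined before $w_s$ is drawn, and $\sum_s\|\delta_s\|^2\le1$. Let $\mathbb Q$ be the measure under which $\xi_s=w_s+\delta_s$ is standard normal given the past. Then $\Pr[\mathcal A]\le\sqrt{e\,\mathbb Q[\mathcal A]}$ for every event $\mathcal A$.
\end{fact}
Indeed, the density with respect to $\mathbb Q$ is $\exp\sum_s(\langle\delta_s,\xi_s\rangle-\|\delta_s\|^2/2)$. Its square is at most $e$ times a martingale of mean one, and Cauchy--Schwarz applies.

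Condition on the impulse responses, with Lemma \ref{lem:recover}(i) in force. Let $e_t=\wh x_t-x^0_t$. Then $\wh x_{t+1}=A_*\wh x_t+w_t+\delta_t$, where $\delta_t=e_{t+1}-A_*e_t$ is determined by the controls up to time $t$. Our choice of $a$ gives $\|\delta_t\|\le T^{-1/2}$. So it suffices to prove the theorem under $\mathbb Q$.

From now on we work under $\mathbb Q$ and rename $w_t+\delta_t$ as $w_t$. Now $\wh x$ is an uncontrolled trajectory, and Lemma \ref{lem:recover} holds with $x^0=\wh x$. The state $x_t=\wh x_t+\sum_{i<\tau}\wh B_iu_{t-1-i}$ is w.h.p.\ within $\tO(T^{-1/2})$ of $\sum_{i<\tau}(A_*^iw_{t-1-i}+B_iu_{t-1-i})$. We analyze the algorithm without the cap. We will see that all $X_j$ lie in $2\mM$ w.h.p., so by \eqref{eq:gauss} and Lemma \ref{lem:recover} the cap is never reached.

At the last step $t$ of round $j$, define $f_j(u_{t-\tau},\dots,u_t)=c(\wh x_t+\sum_{i<\tau}\wh B_iu_{t-1-i},\,u_t)$. We will use three properties.
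\begin{itemize}
\item[(P1)] The function $f_j$ is convex and $\tO(1)$-Lipschitz, and $Y_j=f_j(\Phi(\eta_j)X_j)$. Given the past, the pair $(f_j,\eta_j)$ is independent of $Z_j$.
\item[(P2)] For $X=M_*$, and for $X=X_j$ if it lies in $2\mM$, w.h.p.\ $|f_j(\Phi(\eta_j)X)-c(z_t(X,w))|\lesssim\epsilon_t$.
\item[(P3)] W.h.p., $\eta_j$ avoids any given set of standard Gaussian measure at most $e^{-\ell}$ that is determined at the start of the round.
\end{itemize}
For (P1), the entry modified by the switch has left the window by time $t$, and $f_j,\eta_j$ are functions of $\wh x$. Property (P2) follows from Lemma \ref{lem:recover}. For (P3), write $\wh w_s=w_s+(A_*-\wh A_s)\wh x_s$. The squared norms of these drifts over one window sum to $\tO(d_x^2/T_0)\le1$ w.h.p. Stop the drifts before their sum would exceed $1$, and apply Fact \ref{fact:girsanov}.

\subsubsection*{From an average over many contexts to almost every context}
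For a vector $y$ and a subspace $\mathcal W$, define the leverage
\[
\lev_S(y;\mathcal W)=\sup\{\langle y,z\rangle^2:\ z\in\mathcal W,\ z^\top Sz\le1\}.
\]
It increases with $\mathcal W$. For $\mathcal W=\mathcal V$ it equals $y^\top U(U^\top SU)^{-1}U^\top y$. If $\mathcal V_\eta$ denotes the row space of $\Phi(\eta)$, then $\lev_{S_j}(y;\mathcal V_{\eta_j})=\|P_jS_j^{-1/2}y\|^2$. The regularizer will bound the leverage of $M_*-\mu_j$ only on average, and we need a bound that holds with high probability. This is why it uses $k$ contexts at once.

\begin{lemma}\label{lem:tail}
If $\E\lev_S(y;\mathcal V)\le\Lambda$, then the set $\mathcal B=\{\eta:\lev_S(y;\mathcal V_\eta)>6\Lambda\}$ has standard Gaussian measure at most $e^{-\ell}$.
\end{lemma}
\begin{proof}
Suppose its measure is $\theta>e^{-\ell}$. For $\varsigma\in\{\pm1\}^k$, the window $\eta_\varsigma=k^{-1/2}\sum_i\varsigma_i\eta^i$ is standard Gaussian. Let $\varphi$ be the fraction of sign vectors with $\eta_\varsigma\in\mathcal B$, so that $\E\varphi=\theta$. The windows $\eta_\varsigma$ and $\eta_{\varsigma'}$ have correlation $\rho=\langle\varsigma,\varsigma'\rangle/k$. Gaussian hypercontractivity \cite[Section 11.1]{OD} states that $\E f(\eta)g(\eta')\le\|f\|_{1+|\rho|}\|g\|_{1+|\rho|}$ for $\rho$-correlated standard Gaussian vectors. Hence
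\[
\E\varphi^2\le\E_{\varsigma,\varsigma'}\theta^{2/(1+|\rho|)}\le\theta^2\,\E_{\varsigma,\varsigma'}e^{2\ell|\rho|}\le2\theta^2e^{2\ell^2/k}\le2e\theta^2 .
\]
By Cauchy--Schwarz, $\Pr[\varphi>0]\ge1/(2e)$. Since $\Phi$ is linear, $\mathcal V_{\eta_\varsigma}\subseteq\mathcal V$ for every $\varsigma$. Thus $\lev_S(y;\mathcal V)>6\Lambda$ with probability at least $1/(2e)>1/6$, which contradicts the hypothesis.
\end{proof}

\subsubsection*{The regret of the sampled policies}
The next lemma is a variant of the surrogate bounds in \cite{LG,FHLM}. We prove it in Appendix \ref{app:minorant}.

\begin{lemma}\label{lem:minorant}
Let $\phi$ be a convex $L$-Lipschitz function on a Euclidean space of dimension at most $d$, and let $Z$ be standard normal there. Put $g=\E[\phi(Z)Z]$ and $\Gamma=\E[\phi(Z)(ZZ^\top-I)]$. If $0<\lambda\le1/(8d\ell)$ and $\|y\|\le1/(2\lambda\ell)$, then
\[
\phi(y)\ge\E\phi(Z)+\langle g,y\rangle+\frac\lambda4y^\top\Gamma y-2\tr\Gamma-Le^{-\ell}\big(4\sqrt d+\|y\|\big).
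\]
\end{lemma}

Fix a small tolerance $\epsilon_0=1/\tT(1)$, as required in Lemma \ref{lem:switch} below, before choosing $K$.

\begin{lemma}\label{lem:ftrl}
With high probability, $\sum_j(\E_j\mC(X_j)-\mC(M_*))\lesssim d_u^{3/2}\sqrt{d_xT}$. Moreover, for all $j$ we have $X_j\in2\mM$, $\|X_j-X_{j-1}\|_F\le\epsilon_0$, and
\begin{equation}\label{eq:slow}
\|\mu_{j+1}-\mu_j\|_F+\|S_{j+1}^{1/2}-S_j^{1/2}\|_F\lesssim d_u\sqrt{d_x/T}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Xi_*=(M_*,e^{-\ell}I)\in\mathcal D$ and $v_j=S_j^{-1/2}(M_*-\mu_j)$. Define
\[
\Lambda_j=\frac{\|v_j\|^2}{d_x}+\E\lev_{S_j}(M_*-\mu_j;\mathcal V),
\]
where the expectation is over $\mathcal V$ only. Let $Q_j$ be the symmetric matrix of $\wh q_j$, viewed as a quadratic form in $(1,v)$. Call round $j$ \emph{good} if $\Lambda_i\le\Lambda$ for all $i\le j$ and $\|Q_i\|_F\le\bar q$ for all $i<j$. This is determined at the start of the round. We show that w.h.p.\ all rounds are good.

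\emph{Step 1: slow movement.} Suppose $\|Q_j\|_F\le\bar q$. In the coordinates $(1,v)$ of round $j$, the moment matrix $\Xi_j$ is $I$. Write $\Xi_{j+1}$ as $I+E$ in these coordinates. Since $\det\Xi=\det S$, the optimality of $\Xi_j$ and of $\Xi_{j+1}$ gives
\[
\frac{\tr E-\log\det(I+E)}{d_x}\le F_j(\Xi_{j+1})-F_j(\Xi_j)\le\alpha\big(\wh q_j(\Xi_j)-\wh q_j(\Xi_{j+1})\big)\le\alpha\bar q\,\|E\|_F .
\]
The numerator on the left is at least $\|E\|_F^2/(2+2\|E\|_F)$. Hence $\|E\|_F\le\delta$, where $\delta=4d_x\alpha\bar q=2\sqrt{d_x\nu\ell/N}\le\frac14$. Reading off the blocks of $E$, we get
\[
\|S_j^{-1/2}(\mu_{j+1}-\mu_j)\|\le\delta,\qquad(1-2\delta)S_j\preceq S_{j+1}\preceq(1+2\delta)S_j .
\]
The square root is operator monotone, so $\pm(S_{j+1}^{1/2}-S_j^{1/2})\preceq2\delta S_j^{1/2}$. For symmetric matrices, $\pm L\preceq L'$ implies $\|L\|_F\le\|L'\|_F$. Since $\tr S_j\le2r^2$, we obtain \eqref{eq:slow}.

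\emph{Step 2: a deterministic inequality.} Suppose $\|Q_i\|_F\le\bar q$ for all $i\le j$. By Step 1,
\[
F_{i+1}(\Xi_{i+1})\ge F_i(\Xi_i)+\alpha\wh q_i(\Xi_i)-\alpha\bar q\delta,
\]
and $N\alpha\bar q\delta=\nu\ell$. On $\mathcal D$ the eigenvalues of $S$ lie in $[e^{-\ell},2r^2]$, so $\mR$ varies by at most $2\nu\ell$. Summing over $i$ gives
\[
\alpha\sum_{i\le j}\big(\wh q_i(\Xi_i)-\wh q_i(\Xi_{j+1})\big)\le3\nu\ell .
\]
Now move from $\Xi_{j+1}$ toward $\Xi_*$, and let $y=M_*-\mu_{j+1}$. The derivative of $S$ is $yy^\top+e^{-\ell}I-S_{j+1}$, so the derivative of $\mR$ is at most $\nu-\Lambda_{j+1}$. The derivative of $F_{j+1}$ is nonnegative, which means that
\[
\Lambda_{j+1}\le\nu+\alpha\sum_{i\le j}\big(\wh q_i(\Xi_*)-\wh q_i(\Xi_{j+1})\big).
\]
Combining the last two displays,
\begin{equation}\label{eq:key}
\Lambda_{j+1}+\alpha\sum_{i\le j}\big(\wh q_i(\Xi_i)-\wh q_i(\Xi_*)\big)\le4\nu\ell .
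\end{equation}
The case $j=0$ shows that round $1$ is good. Also $\mu_1=0$, by the symmetry $\mu\mapsto-\mu$ and strict convexity.

\emph{Step 3: one good round.} Let round $j$ be good. The following bounds hold w.h.p. By \eqref{eq:gauss}, $\|X_j-\mu_j\|_F\lesssim r/\sqrt K$. The right side of \eqref{eq:slow} is $\tO(T^{-1/8})$. Our choice of $K$ therefore gives $X_j\in2\mM$ and $\|X_j-X_{j-1}\|_F\le\epsilon_0$. By (P2) and \eqref{eq:lip}, $|Y_j-Y_{j-1}|\lesssim1$. By (P1), $\|\zeta_j\|^2\lesssim d$. Hence $\|Q_j\|_F\le\bar q$.

By Lemma \ref{lem:tail} and (P3), $\|P_jv_j\|^2\le6\Lambda$, and so $|\langle\zeta_j,v_j\rangle|\lesssim\sqrt\Lambda$. Together with $e^{-\ell}S_j^{-1}\preceq I$, this gives
\[
|\wh q_j(\Xi_j)-\wh q_j(\Xi_*)|\lesssim d_u .
\]
This variable has second moment $\Pi^{O(1)}$ in a good round, because $\|v_j\|^2\le d_x\Lambda$.

To bound its mean, condition also on $(f_j,\eta_j)$. The convex function
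\[
\phi(z)=f_j\big(\Phi(\eta_j)(\mu_j+K^{-1/2}S_j^{1/2}z)\big)
\]
depends only on $P_jz$. Define $g$ and $\Gamma$ as in Lemma \ref{lem:minorant} on the range of $P_j$, and put $y=\sqrt KP_jv_j$ and $\lambda=8/K$. The baseline $Y_{j-1}$ contributes nothing to the mean, so
\[
\E_{Z_j}\big[\wh q_j(\Xi_j)-\wh q_j(\Xi_*)\big]
=2\tr\Gamma-\langle g,y\rangle-\frac\lambda4y^\top\Gamma y-2e^{-\ell}\tr(S_j^{-1}\Gamma).
\]
The last term is negligible. Indeed, $\Gamma=\E[\nabla\phi(Z)Z^\top]$, the gradient carries a factor $S_j^{1/2}$, and $\|S_j^{-1/2}\|\le e^{\ell/2}$. The condition $K\ge1536\,\ell^2\Lambda$ ensures both hypotheses of Lemma \ref{lem:minorant}. Up to a negligible error, the display is therefore at least $\E_{Z_j}Y_j-\phi(y)$, where $\phi(y)=f_j(\Phi(\eta_j)M_*)$. By (P2),
\[
\E_j\big[\wh q_j(\Xi_j)-\wh q_j(\Xi_*)\big]\ge\E_j\mC(X_j)-\mC(M_*)-\tO(\epsilon_t).
\]

\emph{Step 4: the induction.} Apply Azuma's inequality to the good rounds. The deviations and the errors $\epsilon_t$ total $\tO(d_u\sqrt T+\sqrt{d_ud_xT})$. This is at most $\nu\ell/\alpha$ when $\bar q$ is large enough. By \eqref{eq:key}, w.h.p.\ every good round $j$ satisfies
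\[
\Lambda_{j+1}+\alpha\sum_{i\le j}\big(\E_i\mC(X_i)-\mC(M_*)\big)\le5\nu\ell=\Lambda .
\]
Every summand is nonnegative, since $\E_i\mC(X_i)\ge\mC(\mu_i)$ and $\mu_i\in\mM$. So round $j+1$ is good. At $j=N$ the sum is at most $\Lambda/\alpha=10\bar q\sqrt{d_x\nu\ell N}\lesssim d_u^{3/2}\sqrt{d_xT}$.
\end{proof}

\subsubsection*{Switching between random policies is free on average}
Consecutive policies use independent draws, so the sum of the distances $\|X_j-X_{j-1}\|_F$ can be far above our target. We cannot pay for the switches by a Lipschitz bound. The random switching time makes their expected costs cancel.

Consider first the \emph{ideal} rule, which uses $w$ and $\Psi_t$ in place of their estimates.

\begin{lemma}\label{lem:switch}
There is a function $\omega$ on $2\mM\times2\mM$ that is $\tO(1)$-Lipschitz in each argument, satisfies $\omega(X,X')=-\omega(X',X)$, and has the following property. If $\|X-X'\|_F\le\epsilon_0$, the expected cost of a period in which the ideal rule passes from $X$ to $X'$ is, up to a negligible error,
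\[
h\,\mC(X)+2h\,\mC(X')+\omega(X,X').
\]
\end{lemma}
\begin{proof}
Consider a switch at time $t$. Let $b=\Psi_t(X-X')$, and let $w'$ be $w$ with $b$ added to $w_{t-1}$. Then $x_t(X',w')=x_t(X,w)$. From time $t$ on, the system therefore follows $z_s(X',w')$, up to negligible truncation errors. Define
\[
V(X,w)=\sum_{s=t}^{t+h-1}c(z_s(X,w)),\qquad W(X,X')=\E\,V(X',w').
\]
By \eqref{eq:gauss}, $W$ is $\tO(1)$-Lipschitz in each argument.

Let $\varrho=\exp(-\langle w_{t-1},b\rangle-\|b\|^2/2)$. Since $b$ depends only on older disturbances, weighting by $\varrho$ turns $w'$ into an i.i.d.\ standard normal sequence. Moreover, $w$ is obtained from $w'$ by the reverse switch, from $X'$ to $X$. Hence
\[
\E\varrho=1,\qquad\E[\varrho\,V(X',w')]=h\,\mC(X'),\qquad\E[\varrho\,V(X,w)]=W(X',X).
\]
For small enough $\epsilon_0$ we have $\varrho\le2$ w.h.p.\ and $\E\varrho^2=\E e^{\|b\|^2}\le2$. So we may replace $\min(1,\varrho/2)$ by $\varrho/2$. The first block of the period then has expected cost
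\[
\E\Big[\frac\varrho2V(X',w')+\Big(1-\frac\varrho2\Big)V(X,w)\Big]=\frac h2\mC(X')+h\,\mC(X)-\frac12W(X',X).
\]
The early switch has probability $\frac12$, and it is independent of the disturbances that determine the cost of the next block. That block has expected cost $\frac h2\mC(X')+\frac12W(X,X')$. The last block has expected cost $h\,\mC(X')$. The lemma follows with $\omega(X,X')=\frac12\big(W(X,X')-W(X',X)\big)$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:general}. Couple the actual and ideal rules in a period starting at time $t$, by using the same uniform variable for their decisions. By Lemma \ref{lem:recover}(iii), the decisions differ with probability $\tO(\sqrt{d_u}\,\epsilon_t)$. When they agree, the costs differ by $\tO(\epsilon_t)$ w.h.p. Under either decision, the cost is w.h.p.\ within $\tO(1)$ of $3h\,\mC(X_j)$, by \eqref{eq:gauss} and \eqref{eq:lip}. Azuma's inequality, applied to even and odd periods, bounds the total cost of the periods by
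\[
\sum_j\big(h\,\mC(X_{j-1})+2h\,\mC(X_j)+\omega(X_{j-1},X_j)\big)+\tO\big(d_u\sqrt{d_xT}\big).
\]

For $j\ge2$, let $X_j'=\mu_{j-1}+K^{-1/2}S_{j-1}^{1/2}Z_j$. Given the history at the start of round $j-1$, the policies $X_{j-1}$ and $X'_j$ are i.i.d. Extending $\omega$ by zero outside its domain, antisymmetry gives $\E_{j-1}\omega(X_{j-1},X_j')=0$. By \eqref{eq:slow} and \eqref{eq:gauss}, w.h.p.\ $\|X_j-X_j'\|_F\lesssim d_u\sqrt{d_x/T}$. The terms $\omega(X_{j-1},X'_j)$ are $\tO(1)$ w.h.p., because $\omega$ vanishes on the diagonal. Splitting again into even and odd $j$, we get
\[
\sum_j\omega(X_{j-1},X_j)\lesssim d_u\sqrt{d_xT}.
\]
A last application of Azuma's inequality replaces $\mC(X_j)$ by $\E_j\mC(X_j)$ at a cost of $\tO(\sqrt T)$. Lemma \ref{lem:ftrl} bounds the remaining regret, and the preliminary phase adds $\tO(d_ua)=\tO(d_u^{3/2}\sqrt{d_xT})$. \qed

\subsection{Polynomial running time}
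Algorithm \ref{alg:state} needs only linear algebra and projections onto $\mM$. In Algorithm \ref{alg:general}, the expectation in $\mR$ can be replaced by an average over polynomially many samples of $\mathcal V$, drawn once.

To see this, note that the law of $\mathcal V$ matters only in Lemma \ref{lem:tail}. Its proof tolerates an error of $0.01$ in the probability of the event $\{\lev_S(y;\mathcal V)>6\Lambda\}$. This event says that $6\Lambda S-yy^\top$ is not positive semidefinite on $\mathcal V$. Through the coefficients of a characteristic polynomial, it is a Boolean combination of $kd$ inequalities of degree at most $kd$ in $D^2$ parameters. Such a family has VC dimension $O(D^2\log(kd))$ \cite{GJ}, so $\tO(D^2)$ samples estimate all these probabilities at once. Each round then solves one determinant-maximization program of polynomial size. We treat these convex programs as solved exactly and do not analyze numerical precision.

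\section{Summary and open questions}
Under bandit feedback, the regret of online control grows as the square root of the state dimension, even when cost values are exact. The minimax rate is $\tT(d_u\sqrt{d_xT})$ for state costs, and it is at most $\tO(\sqrt{d_u})$ times larger for general convex costs. We have not determined the exponent of $d_u$ in the general case, which lies between $1$ and $3/2$. It is also open whether the same upper bounds hold without large initial inputs. Finally, Lemmas \ref{lem:tail} and \ref{lem:switch} rely on Gaussian disturbances, and we do not know which other distributions permit the same dependence on $d_x$.

\appendix

\section{Recovering the disturbances: Proof of Lemma \ref{lem:recover}}\label{app:recover}

(i) Earlier impulses contribute negligibly to each column of $\wh B_i$. Up to this error, $a(\wh B_i-B_i)$ is the matrix with columns $x^0_{k\tau+1+i}$. Viewed as a vector, it is Gaussian, and its covariance has norm $\tO(1)$. A union bound over nets of the two unit spheres bounds its spectral norm by $\tO(\sqrt{d_x})$. Next,
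\[
e_t:=\wh x_t-x_t^0=\sum_{i<\tau}(B_i-\wh B_i)u_{t-1-i}+\sum_{i\ge\tau}B_iu_{t-1-i}.
\]
The first sum involves only capped controls, and the second is negligible. This proves (i).

(ii) The regression at time $t$ uses at least $t/2$ samples. For each lag $i\le\tau$, the average of $w_sw_{s-i}^\top$ over these samples is within $\tO(\sqrt{d_x/t})$ of its mean in spectral norm. This follows from Bernstein's inequality and a net, after splitting the sum into two sums of independent terms. Expand $x_s^0$ in the disturbances. The averages of $x_s^0x_s^{0\top}$ and $x_{s+1}^0x_s^{0\top}$ are then within $\tO(\sqrt{d_x/t})$ of $\Sigma$ and $A_*\Sigma$, where $\Sigma=\sum_iA_*^iA_*^{i\top}\succeq I$. By Cauchy--Schwarz, replacing $x^0$ by $\wh x$ changes these averages by $\tO(\max_s\|e_s\|)=\tO(\sqrt{d_u/T})$. Solving the normal equations gives (ii).

(iii) We have
\[
\wh w_s-w_s=(A_*-\wh A_s)x_s^0+e_{s+1}-\wh A_se_s .
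\]
Up to a negligible term, $x_s^0$ is a centered Gaussian vector independent of everything determined by time $s-\tau$, including $\wh A_s$. So for a matrix $L$ determined by that time, \eqref{eq:gauss} gives
\[
\|L(\wh w_s-w_s)\|\lesssim\|L\|_F\sqrt{d_x/s}.
\]
Taking $L=V^{[i]}$ proves the bound on the controls, and with (i), the bound on $\wh\Psi_tV$. Taking $L=\wh B_i^\top$ and using (i) gives $\|\wh B_i^\top\wh w_{t-1}-B_i^\top w_{t-1}\|\lesssim\epsilon_t$. Now
\[
\langle\wh w_{t-1},\wh\Psi_tV\rangle=\sum_{i<\tau}\big\langle\wh B_i^\top\wh w_{t-1},\,u_{t-1-i}(V,\wh w)\big\rangle .
\]
Each factor has norm $\tO(\sqrt{d_u})$ and is within $\tO(\epsilon_t)$ of its exact counterpart, which proves the bound on the inner products. Finally, each of the $H$ blocks of $\wh\Psi_t^\top\wh w_{t-1}$ is a sum of $\tau$ matrices of the form $(\wh B_i^\top\wh w_{t-1})\wh w_s^\top$. Each has Frobenius norm $\tO(\sqrt{d_ud_x})$. \qed

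\section{The quadratic surrogate: Proof of Lemma \ref{lem:minorant}}\label{app:minorant}

By adding unused coordinates, we may assume that the dimension is $d$. By convolving with a narrow Gaussian and taking a limit, we may assume that $\phi$ is smooth. Let $\bar\phi(x,s)=\E\phi(x+sZ)$. Integration by parts gives $g=\E\nabla\phi(Z)$ and $\Gamma=\E\nabla^2\phi(Z)$. For $s\ge1$ and a unit vector $\theta$, it also gives
\begin{equation}\label{eq:hess}
\E[\theta^\top\nabla^2\phi(x+sZ)\theta]\le L,\qquad\E\tr\nabla^2\phi(x+sZ)\le L\sqrt d .
\end{equation}

\emph{Translation.} Write $y=\|y\|\theta$, and define
\[
\psi_1(t)=\E\big[\theta^\top\nabla^2\phi(Z)\theta\;e^{t\langle\theta,Z\rangle}\big]=e^{t^2/2}\,\partial_t^2\bar\phi(t\theta,1).
\]
This function is log-convex by H\"older's inequality, and $\psi_1(-1)\le2L$ by \eqref{eq:hess}. Let $0\le t\le\lambda\|y\|\le1/(2\ell)$. If $\psi_1(0)\ge2Le^{-\ell}$, log-convexity gives $\psi_1(t)\ge\psi_1(0)e^{-t\ell}$, and hence $\partial_t^2\bar\phi(t\theta,1)\ge e^{-5/8}\psi_1(0)$. In every case, therefore, $\partial_t^2\bar\phi(t\theta,1)\ge\frac12\psi_1(0)-Le^{-\ell}$. Integrating twice,
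\begin{equation}\label{eq:shift}
\bar\phi(\lambda y,1)\ge\bar\phi(0,1)+\lambda\langle g,y\rangle+\frac{\lambda^2}4y^\top\Gamma y-\lambda\|y\|Le^{-\ell}.
\end{equation}

\emph{Dilation.} The function $\psi_2(t)=\E\big[\tr\nabla^2\phi(Z)\,e^{t\|Z\|^2/2}\big]$ is log-convex for $t<1$. With $t=1-s^{-2}$ we have
\[
\partial_s\bar\phi(0,s)=s\,\E\tr\nabla^2\phi(sZ)=s^{1-d}\psi_2(t).
\]
By \eqref{eq:hess}, $\psi_2(1/(2d))\le2L\sqrt d$. Put $\bar\psi=\tr\Gamma+2L\sqrt d\,e^{-\ell}$, so that $\psi_2(0)\le\bar\psi$ and $\psi_2(1/(2d))\le\bar\psi e^{\ell}$. For $1\le s\le1/(1-\lambda)$ we have $0\le t\le2\lambda\le1/(4d\ell)$. Log-convexity gives $\psi_2(t)\le e^{1/2}\bar\psi\le2\bar\psi$. Hence
\begin{equation}\label{eq:dilate}
\bar\phi\Big(0,\frac1{1-\lambda}\Big)\le\bar\phi(0,1)+\frac{2\lambda}{1-\lambda}\bar\psi .
\end{equation}

Finally, convexity gives $\bar\phi(\lambda y,1)\le\lambda\phi(y)+(1-\lambda)\,\bar\phi\big(0,\frac1{1-\lambda}\big)$. Substituting \eqref{eq:shift} and \eqref{eq:dilate} and dividing by $\lambda$ proves the lemma. \qed

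\end{document}
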